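# Fresh-Row Insertion: A Short Proof of Recall Guarantees for Semantic Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Featurized-Decomposition Join (FDJ), due to Zeighami, Shankar and Parameswaran, lowers the cost of a semantic join by pruning record pairs with several threshold predicates. Its main theorem guarantees recall even though all thresholds are tuned on the same sample. The difficulty is to show that a dataset lying on the coordinate axes is the worst case. The existing proof uses rank normalization, a reconstruction algorithm, and a case analysis of conditional probabilities. We replace all three with **a single injection between samples**. The proof is elementary and self-contained, and it yields the same optimal adjusted target. It also exposes a rounding problem: in a boundary range that we identify, the original statement is false. There we repair it at the cost of at most one sampled pair. The repaired guarantee needs neither of the original conditions on the number of clauses and the sample size.

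## 1 Introduction

In a *semantic join*, a Large Language Model (LLM) decides which pairs of records from two tables satisfy a condition written in natural language. Asking the LLM about every pair is costly, so systems first discard pairs using cheap scores. Model cascades [2, 3] do this by thresholding one score. FDJ [1] instead uses a conjunction of $r$ predicates, each comparing a feature distance with its own threshold. It might, for example, keep two incident reports only if both their dates and their locations are close.

The thresholds are chosen from a labeled sample, so their recall on that sample tends to overstate their true recall. To reach a recall target $T$, FDJ requires the sample recall to reach a higher *adjusted target*. It computes this target on a synthetic dataset whose points lie on the coordinate axes. The main theorem [1, Thm. 6.1] asserts that the resulting target is safe for every dataset.

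However, the proof in [1, Appx. H.2], which is the only one we know of, is long. It reduces to rank-normalized datasets, and then verifies an algorithm that builds each of them from the axis dataset by adjacent swaps. It analyzes a swap by dividing the thresholds into five classes and the samples into four cases.

In this paper, we prove the theorem from one observation. View each feature as a list of pairs, in the order in which its threshold rejects them. *Putting an unused pair at the head of a list cannot reduce the number of misleading samples*, because each misleading sample that is lost can be matched with a distinct one that is gained. Repeating this operation makes the lists disjoint, and disjoint lists describe the axis dataset.

**Contributions.**

- We prove that the axis dataset is the worst case using one injection. The proof relies on no result from [1] or elsewhere.
- We derive the recall guarantee, with the optimal adjusted target of [1], whenever the axes are long enough.
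- We show that the original guarantee is false when the axes are one row too short. We give a correction that is valid for every number of clauses and every sample size.

## 2 Preliminaries

**Thresholds and Recall.** Recall depends only on the $n$ *positive* pairs, those that satisfy the join condition. We index them by $[n]=\{1,\dots,n\}$ and call them *rows*. A *dataset* $D\in\mathbb R^{n\times r}$ records their feature distances. A threshold vector $\Theta\in\mathbb R^r$ *rejects* the set
$$X_D(\Theta)=\{x\in[n] : D_{x,j}>\Theta_j\text{ for some }j\in[r]\}.$$
The sample $S$ is a uniformly random $k$-subset of $[n]$, where $1\le k\le n$. This is the law of the positive part of a uniform sample of pairs drawn without replacement, given that it has $k$ positives. (In [1], $n$ and $k$ are written $n^+$ and $k^+$.) The *true recall* of $\Theta$ is $1-|X_D(\Theta)|/n$, and its *observed recall* is $1-|X_D(\Theta)\cap S|/k$.

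**Probability of Failure.** For integers $m$ and $s$, define
$$f_D(m,s)=\mathbb P\big(\exists\,\Theta:\ |X_D(\Theta)|\ge m\ \text{ and }\ |X_D(\Theta)\cap S|\le s\big).$$
Fix a recall target $T\in(0,1)$ and an allowed failure probability $\delta\in(0,1)$. Put
$$m_0=\lfloor n(1-T)\rfloor+1,\qquad s_\rho=\lfloor k(1-\rho)\rfloor .$$
True recall is below $T$ exactly when at least $m_0$ rows are rejected. Observed recall is at least $\rho$ exactly when at most $s_\rho$ sampled rows are rejected.

**Problem Definition.** As in [1], we look for an adjusted target in the grid $G=\{T+i/k : i=1,2,\dots\}$.

**Definition 2.1.** A target $\rho$ is *valid* if $f_D(m_0,s_\rho)\le\delta$ for every $D\in\mathbb R^{n\times r}$.

A target above $1$ is trivially valid, since no threshold meets it. It corresponds to the output $\infty$ in [1].

## 3 Setting the Thresholds

We define the adjusted target and state the guarantee in Sec. 3.1, and compare it with the original statement in Sec. 3.2. Sec. 4 presents the two lemmas behind it. All proofs are in Appx. A.

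### 3.1 The Recall Guarantee

Let $\ell=\lfloor n/r\rfloor$, and let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. The *axis dataset* $D^*$ consists of the rows $i\,e_j$ for $i\in[\ell]$ and $j\in[r]$, together with $n-r\ell$ zero rows. When $r$ divides $n$, this is the dataset of [1, Lemma 6.2]. Define
$$
\begin{aligned}
T_0&=\min\{\rho\in G: f_{D^*}(m_0,s_\rho)\le\delta\},\\
T'&=\min\{\rho\in G: f_{D^*}(\min\{m_0,\ell\},s_\rho)\le\delta\}.
\end{aligned}
$$
The value $T_0$ is what the function `adj-target` [1, Alg. 5] computes on $D^*$. By definition, no grid value below $T_0$ is valid. The value $T'$ includes our boundary correction.

**Theorem 3.1.** *For all $r\ge1$, $1\le k\le n$ and $T,\delta\in(0,1)$, the target $T'$ is valid. That is, on every dataset, with probability at least $1-\delta$, every threshold vector with observed recall at least $T'$ has true recall at least $T$. Moreover:*

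*(a) If $rm_0\le n$, then $T'=T_0$, and this is the smallest valid target in $G$.*

*(b) If $r\le \frac1{1-T}<k$, then $T_0\le T'\le T_0+\frac1k$.*

The guarantee holds for all threshold vectors simultaneously. It therefore covers any rule for choosing among those that meet the target, including the cost minimization in FDJ.

### 3.2 Comparison with the Original Statement

Thm. 6.1 of [1] asserts that $T_0$ is valid whenever $r\le\frac1{1-T}<k$. Part (a) proves this assertion when $rm_0\le n$. That condition holds whenever $r<\frac1{1-T}$ and either $r$ divides $n$ or $n\ge r/(1-r(1-T))$. For instance, it holds for $T=0.9$, $r\le9$ and all $n\ge90$.

The remaining range, $rm_0>n$, includes the case $r=\frac1{1-T}$. There the assertion is false, so a correction is unavoidable.

**Proposition 3.2.** *Suppose that $r\le\frac1{1-T}<k<Tn$ and $rm_0>n$. Then $T_0$ is invalid for some $\delta\in(0,1)$.*

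By part (b), our correction costs at most one grid step, which means accepting one more sampled positive pair. We do not determine for which $\delta$ that step is needed. The proposition concerns the exact computation of $T_0$, and we draw no conclusion from it about the experiments in [1].

**Axis length.** The general form of the lemma in [1, Appx. H.2] uses axes of length $\lceil n(1-T)\rceil-1$ instead of $\ell$. These are too short: for $r=1$ they give failure probability zero, and hence the target $T+1/k$ regardless of $\delta$. Shortening the axes creates no new rejected sets, so it either leaves $T_0$ unchanged or lowers it to an invalid value. Nothing is therefore lost by using length $\ell$.

## 4 Target Adjustment Details

Theorem 3.1 follows quickly once we know that $D^*$ is the worst case.

**Lemma 4.1 (Worst-Case Dataset).** *For every $D\in\mathbb R^{n\times r}$ and all integers $s$ and $0\le m\le\ell$, we have $f_D(m,s)\le f_{D^*}(m,s)$.*

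**Terminology.** Fix $m\ge1$ and $s$. A *list* is a sequence of distinct rows, and a *system* consists of $r$ lists, which may overlap. A *cut* is a choice of one prefix, possibly empty, from each list. When we treat a cut as a set, we mean the union of its prefixes. A cut $U$ is a *witness* for a $k$-set $S\subseteq[n]$ if
$$|U|\ge m\quad\text{and}\quad|U\cap S|\le s.$$
A $k$-set that has a witness is *bad*. A row that belongs to no list is *fresh*.

If list $j$ orders the rows by decreasing $j$-th coordinate, then every rejected set is a cut. It is thus enough to bound the number of bad sets.

**Lemma 4.2 (Fresh-Row Insertion).** *Inserting a fresh row at the head of one list does not decrease the number of bad sets.*

To prove this, we take a sample that stops being bad, and choose a witness for it that uses the shortest prefix of the modified list. We then exchange the last row of that prefix with the fresh row. The exchange can be undone, because the *shortest* prefix that worked for the old sample has the same length as the *longest* prefix that works for the new one.

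**Example.** Take rows $a,b,c,d$, with $k=m=2$ and $s=0$. For the lists $(a,b)$ and $(a,c)$, the bad sets are $\{c,d\}$ and $\{b,d\}$. Inserting the fresh row $d$ gives the lists $(d,a,b)$ and $(a,c)$, and $\{c,d\}$ is no longer bad. Its witness was the prefix $(a,b)$, so we exchange $d$ with $b$ and obtain the newly bad set $\{b,c\}$.

Only the first $m=2$ entries of a list matter, so we may now drop $b$ and insert it at the head. After dropping the last entry again, we have the disjoint lists $(b,d)$ and $(a,c)$, which have three bad sets.

## 5 Final Algorithm and Extensions

We next carry the guarantee over to the full join algorithm. These reductions follow [1, Sec. 7, Appx. B and D].

**Final Algorithm.** FDJ uses a first sample to construct features and a formula in conjunctive normal form with $r$ clauses. The predicates within a clause share one threshold. With the formula and the feature distances fixed, FDJ draws an independent sample and selects thresholds whose observed recall meets the adjusted target. The LLM then checks every pair that the formula accepts. If the second sample has no positives, or the target exceeds $1$, we let the LLM check all pairs.

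**Corollary 5.1.** *With adjusted target $T'$, FDJ outputs only positive pairs, and its recall is at least $T$ with probability at least $1-\delta$.*

**Estimating the Target.** In practice $n$ is unknown and $f_{D^*}$ is estimated by simulation. Write $p(\rho)=f_{D^*}(\min\{m_0,\ell\},s_\rho)$.

**Corollary 5.2.** *Let $0\le\eta<\delta$. Suppose that, with probability at least $1-\eta$, estimates $\hat p$ satisfy $\hat p(\rho)\ge p(\rho)$ for all $\rho\in G\cap(T,1]$. Set $\hat p(\rho)=0$ for $\rho>1$. Then Corollary 5.1 also holds for the target $\hat T=\min\{\rho\in G:\hat p(\rho)\le\delta-\eta\}$.*

The estimates may depend on the sample. For example, as in [1], one can maximize Monte Carlo upper confidence bounds over a confidence interval for $n$.

## 6 Related Work

**Cascades with Guarantees.** SUPG [2] and BARGAIN [3] calibrate a threshold on one proxy score. Task Cascades [4] adjusts several thresholds along a prescribed sequence, while CascadeFilter [5] and ACTIS [6] search two-threshold grids using fixed-sequence tests. FDJ differs in calibrating all threshold vectors at once against a worst-case dataset.

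**The Worst-Case Dataset.** The closest work is [1]. The theorem, the axis dataset, and the plan of comparing datasets through local changes that move the failure probability in one direction are all due to its authors. Their swap analysis also pairs samples that differ in two rows. Our contribution is the insertion step and the injection that proves it. Insertion moves any system toward disjoint lists, so we never need to reconstruct a given dataset.

**Combinatorial Comparisons.** Exchanging two elements to compare set families is the idea behind the shifting method of Erdős, Ko and Rado [7]. Replacing shared variables with fresh ones, one at a time, is familiar from percolation, as in the work of McDiarmid [8] and of van den Berg and Kesten [9]. We borrow these general ideas but use none of those results.

## 7 Conclusion

We proved the recall guarantee of FDJ from a single injection, which shows that inserting a fresh row cannot make failure less likely. The argument recovers the optimal adjusted target when $rm_0\le n$. In the rest of the original parameter range, it gives a corrected target within one grid step of optimal. Outside that range the target remains valid, though we make no claim that it is optimal.

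## A Proofs

Appx. A.1–A.3 contain the complete proof of the main theorem. Appx. A.4 gives the counterexample, and Appx. A.5 proves the extensions. We write $V+x$ for $V\cup\{x\}$ and $V-x$ for $V\setminus\{x\}$.

### A.1 Proof of Lemma 4.2

Suppose the list $(x_1,x_2,\dots)$ becomes $(z,x_1,x_2,\dots)$, where $z$ is fresh. Call the cuts before and after the insertion *old* and *new*. The *depth* of a cut is the length of the prefix it takes from this list. If $W$ is an old cut of depth $d$, then $z\notin W$, and $W+z$ is a new cut of depth $d+1$.

Let $S$ be a $k$-set with an old witness but no new witness. Choose an old witness $U$ of least depth $t$. We have $t\ge1$, since an old cut of depth $0$ is also a new cut. Lowering the depth of $U$ to $t-1$ gives an old cut $V$ with $U=V+x_t$. By minimality $V$ is not a witness, although $|V\cap S|\le s$. Hence $|V|=m-1$ and $x_t\notin V$.

The cuts $V+x_t$ and $V+z$ both have $m$ rows, but only the first is a witness for $S$. Therefore $z\in S$ and $x_t\notin S$. Define the $k$-set
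$$S'=S-z+x_t .$$
It has three properties.

1. *$S'$ has a new witness of depth $t$.* Indeed, $|(V+z)\cap S'|=|V\cap S|\le s$.

2. *$S'$ has no new witness of depth greater than $t$.* Such a witness would contain both $z$ and $x_t$, so it would also be a new witness for $S$.

3. *$S'$ has no old witness.* Suppose $W$ is one. Since $z\notin W$, we have $W\cap S\subseteq W\cap S'$. So $W$ is an old witness for $S$, and its depth is at least $t$. Since $z\notin S'$, the cut $W+z$ is then a new witness for $S'$ of depth greater than $t$, contradicting (2).

By (1) and (3), the set $S'$ is bad after the insertion but not before it. By (1) and (2), $t$ is the greatest depth of a new witness for $S'$. Thus $S'$ determines $t$, and with it $S=S'-x_t+z$. The map $S\mapsto S'$ is therefore an injection from the bad sets lost to the bad sets gained. ∎

### A.2 Proof of Lemma 4.1

If $m=0$, both sides equal $1$ for $s\ge0$ and $0$ otherwise. So let $m\ge1$, and note that $rm\le n$.

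For each $j$, list the rows of $D$ by decreasing $j$-th coordinate, breaking ties arbitrarily. Every $X_D(\Theta)$ is a cut, so $f_D(m,s)$ is at most the fraction of $k$-sets that are bad. Truncating a list to its first $m$ entries does not change the bad sets: if a witness goes beyond those entries, then those entries alone form a witness. Truncate every list in this way.

Now take the lists in turn. For each one, repeat the following step $m$ times: insert a fresh row at its head and drop its last entry. By Lemma 4.2, the number of bad sets never decreases. If at some point no row is fresh, then the $rm$ entries cover all $n\ge rm$ rows, so the lists are already disjoint and we stop. Otherwise, every entry present at the end was fresh when it was inserted, so the lists are again disjoint.

After relabeling the rows, these disjoint lists are
$$\big(\ell e_j,\ (\ell-1)e_j,\ \dots,\ (\ell-m+1)e_j\big),\qquad j\in[r],$$
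in $D^*$. The cut with prefix lengths $a_1,\dots,a_r$ equals $X_{D^*}(\ell-a_1,\dots,\ell-a_r)$. Hence the final fraction of bad sets is at most $f_{D^*}(m,s)$. ∎

### A.3 Proof of Theorem 3.1

Let $m=\min\{m_0,\ell\}$. For every $D$, Lemma 4.1 and the definition of $T'$ give
$$f_D(m_0,s_{T'})\le f_D(m,s_{T'})\le f_{D^*}(m,s_{T'})\le\delta .$$
So $T'$ is valid. No grid value below $T_0$ is valid, so $T_0\le T'$.

(a) If $rm_0\le n$, then $m=m_0$, and the definitions of $T'$ and $T_0$ coincide.

(b) By (a), we may assume $\ell<m_0$. The hypotheses give $\ell\ge\lfloor n(1-T)\rfloor\ge1$, so $\ell=m_0-1\ge1$. Also $r\ge2$, because $\ell<m_0\le n$.

Thus $D^*$ has more than $\ell$ nonzero rows, and a threshold vector that rejects exactly $\ell$ rows accepts some row $i\,e_j$. Take the largest such $i$ for this $j$, and lower $\Theta_j$ to $i-1$. This rejects exactly one more row. It follows that
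$$f_{D^*}(\ell,s-1)\le f_{D^*}(m_0,s)\quad\text{for every }s.$$
Taking $s=s_{T_0}$ and using $s_{T_0+1/k}=s_{T_0}-1$ gives $T'\le T_0+1/k$. ∎

### A.4 Proof of Proposition 3.2

As in the proof of part (b), we have $r\ge2$ and $\ell=m_0-1\ge1$. Let $A=\{e_1,2e_1,\dots,\ell e_1\}$. The condition $k<Tn$ gives $n-k\ge m_0$, so at least $k+1$ rows of $D^*$ lie outside $A$. Among them, choose a $k$-set $S_0$ containing $\ell e_2,\dots,\ell e_r$, which is possible because $k>r$. Choose also a row $y\notin A\cup S_0$. Let $D$ be $D^*$ with the first coordinate of $y$ changed from $0$ to $\frac12$.

Every set that can be rejected in $D^*$ can also be rejected in $D$: raise $\Theta_1$ to $\frac12$ if $0\le\Theta_1<\frac12$, and otherwise keep $\Theta$. In addition, the vector $(0,\ell,\dots,\ell)$ rejects $A+y$ in $D$. This set has $m_0$ rows and avoids $S_0$. In $D^*$, by contrast, a vector that accepts all of $S_0$ has $\Theta_1\ge0$ and $\Theta_j\ge\ell$ for $j\ge2$, so it rejects at most $\ell<m_0$ rows. Therefore
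$$f_{D^*}(m_0,0)<f_D(m_0,0).$$

Choose $\delta$ strictly between these two numbers. Since $T+1/k<1$, there is a largest grid value $\rho\le1$, and it has $s_\rho=0$. Hence $T_0\le\rho$, and
$$f_D(m_0,s_{T_0})\ge f_D(m_0,0)>\delta .$$
So $T_0$ is invalid. ∎

### A.5 Proof of Corollaries 5.1 and 5.2

Condition on the formula, the feature distances, and the number $k$ of positives in the second sample. If the LLM checks all pairs, the recall is $1$. Otherwise, observe that a clause $\bigvee_i[\phi_i\le\theta]$ on feature distances $\phi_i$ equals the single predicate $[\min_i\phi_i\le\theta]$. The formula is thus a conjunction of $r$ threshold predicates, and Theorem 3.1 applies. The final LLM check removes exactly the negative pairs, so it preserves recall. Averaging over the conditioning proves Corollary 5.1.

For Corollary 5.2, let $T''$ be the target $T'$ computed with $\delta-\eta$ in place of $\delta$. When the estimates are upper bounds, we have $\hat T\ge T''$. A failure therefore requires one of two events: an estimate is too small, or some threshold vector has observed recall at least $T''$ and true recall below $T$. These events have probability at most $\eta$ and $\delta-\eta$, respectively. ∎
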